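# Basin saddle points without drift assumptions: optimal rates for Riemannian ascent–descent through one exchange of time scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Dixit, Upadrashta and Cloninger proved that Riemannian gradient ascent with multistep descent converges to a basin saddle point when the objective is strongly concave in the maximizing variable and satisfies a local Łojasiewicz inequality of exponent $\beta\in(1,2]$ in the minimizing variable. They need a Lipschitz bound on the drift of the critical sets and, for $\beta<2$, a growth condition on the trajectory and inner loops of increasing length. We remove these requirements. For $\beta=2$ the same iteration converges linearly. For $\beta<2$, one descent step per ascent step and a single change of step sizes give distance $O(N^{-(\beta-1)/(2-\beta)})$ to a basin saddle point and best duality gap $O(N^{-\beta/(2-\beta)})$ after $N$ gradient evaluations. The gap rate is optimal among linear-span first order methods. We also construct, for every $\beta<2$, a landscape on which the unmodified iteration fails however small the ascent step is. The upper bounds use no curvature bounds and no concavity. If the maximizing variable satisfies only a Łojasiewicz inequality of exponent $\gamma<2$, a proximal variant converges with gap $O(N^{-\beta\gamma/(4-\beta\gamma)})$.

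## 1 Introduction & motivation

In distributionally robust optimization (DRO), a model $x\in\mathbb R^d$ is trained against a distribution $y$ that ranges over a curved space, such as the Gaussian measures with the Wasserstein metric. This leads to the problem
$$\min_{x\in S_1}\max_{y\in S_2}f(x,y),$$
where $S_2$ lies in a Riemannian manifold. The risk $f(\cdot,y)$ is usually nonconvex and its minimizers need not be isolated. A realistic assumption is a Łojasiewicz inequality in a basin around a set $\mathcal S^*(y)$ of local minimizers. That basin moves with $y$, and an algorithm has to follow it.

Dixit, Upadrashta and Cloninger [4] formalize this setting in four conditions **C1–C4**. They alternate one small ascent step with $J$ descent steps, and their two main theorems need further hypotheses.

- For $\beta=2$, [4, Theorem 2] assumes that $\mathcal S^*(y)$ is Lipschitz along the iterates, with a constant below roughly $C_\beta\mu/L^3$.
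- For $\beta<2$, [4, Theorem 3] assumes a Lipschitz bound, a good iterate at a late time $K_0$, and the relation $\operatorname{dist}_H(\mathcal S^*(y_{k+1}),\mathcal S^*(y_k))=O(\operatorname{dist}(x_k,\mathcal S^*(y_k)))$. It also lets $J$ grow polynomially.

Lipschitz dependence already fails for $x^4/4+xy-y^2/2$, where $\mathcal S^*(y)=\{-y^{1/3}\}$.

The difficulty lies in the order of the time scales. A fast descent player is useful far from the solution, because it keeps $x$ in the moving basin. Near a degenerate solution, the same choice can sustain oscillations. There the fast player should be the one whose exponent is $2$.

### 1.1 Our contributions

- We replace **C1–C4** by weaker conditions **H1–H3**. They involve neither curvature nor concavity, and the basin may travel any distance.
- For $\beta=2$, Theorem 1 proves convergence for every choice of inner loop lengths, with no drift hypothesis.
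- Our main result, Theorem 2, treats $\beta<2$ with $J=1$ and one change of step sizes. None of the extra hypotheses of [4] remains. For quartic growth, $\beta=4/3$, the gap bound of [4] is no better than $N^{-9/158}$ in terms of gradient evaluations. Ours is $N^{-2}$, and Proposition 5 gives a matching lower bound.
- Theorem 3 covers the case in which both exponents are below $2$.
- Theorem 4 shows that the change of step sizes cannot be left out. Under **C1–C4** alone, the scheme of [4] can fail for every constant or diverging $J$.

**Relation to existing frameworks.** Multistep descent–ascent under a Polyak–Łojasiewicz (PL) condition was studied in [12]. Linear convergence under a global two-sided PL condition in Euclidean space is due to Yang, Kiyavash and He [15]; see [13] for a recent refinement. Our Lyapunov function has the form used in [15], and the linear case of Theorem 1 is a local Riemannian version of that result.

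Polynomial rates for Euclidean nonconvex–strongly concave problems appear in [3, 9]. Those papers impose the Łojasiewicz inequality on a Lyapunov function or on the value function, and their limit is a stationary point. We derive the inequality from assumptions on the fibers and keep the iterates in a prescribed moving basin. The passage from such an inequality to rates is classical [1].

Under a one-sided inequality of exponent $\gamma$, smoothed methods find $\varepsilon$-stationary points in $O(\varepsilon^{-4/\gamma})$ steps [7, 17]; local one-sided conditions are treated in [8]. A direct conversion of that bound to duality gap $\varepsilon$ costs at best $\varepsilon^{-4/(\beta\gamma)}$. Theorem 3 saves a factor $1/\varepsilon$ and gives convergence of the iterates. Its proximal reduction follows [16].

Mourrat [11] and Ha [5] construct cycles for PL games whose time scales are insufficiently separated. In Theorem 4 the failure persists at arbitrarily large separation. Proposition 5 adapts to our class the lower bound of Masiha, Kiyavash and Thiran [10] for minimization, using a chain in the style of [2].

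### 1.2 Notations

We write $d$ for Riemannian distance and $\operatorname{dist}_H$ for Hausdorff distance. On a product, $d$ is the sum of the two distances. For $\theta>1$ let $\theta'=\theta/(\theta-1)$, and put $p=\beta'$. A compact subset of a manifold is called *convex* if any two of its points are joined by a minimizing geodesic inside it.

## 2 Generalized min-max problem and convergence analysis

### 2.1 Problem formulation

Let $U$ be compact and convex. For $u\in U$, let $K_u$ be the set of tangent vectors $v$ with $\exp_u(tv)\in U$ for all $t\in[0,1]$. This set is closed and star-shaped about $0$. For a tangent vector $\xi$ and $h>0$, define a step and a residual by
$$v_h(\xi)\in\operatorname*{argmax}_{v\in K_u}\Big\{\langle\xi,v\rangle-\frac{\|v\|^2}{2h}\Big\},\qquad [\xi]_h^2=\frac2h\max_{v\in K_u}\Big\{\langle\xi,v\rangle-\frac{\|v\|^2}{2h}\Big\}.\tag{1}$$
If $h\xi\in K_u$, then $v_h(\xi)=h\xi$ and $[\xi]_h=\|\xi\|$. Thus (1) changes an ordinary gradient step only when that step would leave $U$, an event that [4] excludes by assumption. In $\mathbb R^d$ it is the projected gradient step, with the residual of [6].

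We call $F$ *$L$-smooth* on $U$ if $|F(\exp_uv)-F(u)-\langle\nabla F(u),v\rangle|\le\frac L2\|v\|^2$ for all $u\in U$ and $v\in K_u$.

Let $S_1\subset\mathbb R^d$ and $S_2\subset\mathcal M$ be compact and convex, where $\mathcal M$ is any Riemannian manifold. Put $f^*(x)=\max_{y\in S_2}f(x,y)$, and fix $\beta,\gamma\in(1,2]$.

**H1.** The function $f$ is $\mathcal C^1$ near $S_1\times S_2$. On $S_1\times S_2$ both partial gradients have norm at most $G$, each $f(x,\cdot)$ is $L$-smooth, $\nabla_xf$ is $L$-Lipschitz in each variable, and $\nabla_yf$ is $L$-Lipschitz in $x$.

**H2.** On $S_1\times S_2$ we have $f^*(x)-f(x,y)\le B\,[\nabla_yf(x,y)]_{1/L}^\gamma$.

**H3.** There is a Hausdorff-continuous family of nonempty compact sets $\mathcal S^*(y)$, $y\in S_2$, whose closed $\delta$-neighborhoods lie in $S_1$. The function $f(\cdot,y)$ equals a constant $f_*(y)$ on $\mathcal S^*(y)$. On the tube $\mathcal T=\{(x,y):\operatorname{dist}(x,\mathcal S^*(y))\le\delta\}$, the gap $e(x,y)=f(x,y)-f_*(y)$ satisfies
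$$0\le e\le A\|\nabla_xf\|^\beta,\qquad \operatorname{dist}(x,\mathcal S^*(y))\le\varphi(e):=pA^{1/\beta}e^{1/p}.\tag{2}$$

**Definition 1 (Basin saddle point).** The duality gap on $\mathcal T$ is $V(x,y)=f^*(x)-f_*(y)\ge0$. A basin saddle point is a point of $\mathcal T$ where $V=0$. Equivalently, $x^*\in\mathcal S^*(y^*)$ and
$$f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$$
for all $y\in S_2$ and all $x$ within $\delta$ of $\mathcal S^*(y^*)$.

For comparison, [4] assumes sectional curvature in $[0,\Theta]$ and the following conditions.

- **C1, C4:** $f$ is $\mathcal C^2$, and $f$, its partial gradients and the exponential map are Lipschitz.
- **C2:** each $f(x,\cdot)$ is $\mu$-strongly geodesically concave, with an interior maximizer.
- **C3:** each $f(\cdot,y)$ has finitely many, $2\delta$-separated critical components, each of a single type, and at least one consists of local minima. Every component of local minima satisfies (2) with $A=1/C_\beta$. It also lies at Hausdorff distance less than $\delta/4$ from such a component in every other fiber.

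Since the domain of $f$ is $S_1\times S_2$, we read **C2** for $x\in S_1$ and take the $\delta$-neighborhoods in **C3** to lie in $S_1$. Under **C2**, Definition 1 agrees with the definition in [4].

### 2.2 Bounds along the fibers

**Lemma 1.** Let $F$ be $L$-smooth on $U$. Let $0<h\le1/L$, $\xi=\nabla F(u)$ and $v=v_h(\xi)$.

(a) $\|v\|\le h[\xi]_h$, $\;[\xi]_{1/L}\le[\xi]_h\le\|\xi\|$, and $F(\exp_uv)\ge F(u)+\frac h2[\xi]_h^2$.

(b) If $u$ maximizes $F$, then $[\tilde\xi]_h\le\|\tilde\xi-\xi\|$ for every tangent vector $\tilde\xi$ at $u$.

(c) If $F$ is $\mu$-strongly concave with $\mu\le L$, then $\max F-F(u)\le[\xi]_{1/L}^2/(2\mu)$.

(d) Let $u_0,u_1,\dots$ be a finite or infinite run of such steps. Suppose that, for some number $\bar F$, the gaps $e_j=\bar F-F(u_j)$ satisfy $0\le e_j\le A_0[\nabla F(u_j)]_h^\theta$. Then the run has length at most $2\theta'A_0[\nabla F(u_0)]_h^{\theta-1}$. If it is infinite, then $e_j\to0$.

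**Lemma 2.** Assume **H1** and **H3**, and put $D(t)=pA(Lt)^{\beta-1}$.

(a) If $D(d(y,\tilde y))<\delta$, then $\operatorname{dist}_H(\mathcal S^*(y),\mathcal S^*(\tilde y))\le D(d(y,\tilde y))$. Moreover, $f_*$ is $G$-Lipschitz on $S_2$.

(b) If $(x,y)\in\mathcal T$, $\varphi(e(x,y))<\delta$ and $h\le1/L$, then $(x-h\nabla_xf(x,y),y)\in\mathcal T$.

The Hölder estimate in (a) is taken from [4].

**Lemma 3.** Conditions **C1–C4** imply **H1–H3** with $\gamma=2$, $A=1/C_\beta$ and $B=1/(2\mu)$. The set $\mathcal S^*(y_0)$ may be any prescribed component of local minima.

The proofs of Lemmas 1–3 are in Appendix A.

### 2.3 The ascent–descent iteration

Given step sizes $h_1,h_2\le1/L$ and integers $J_k\ge1$, the iteration is
$$y_{k+1}=\exp_{y_k}v_{h_1}(\nabla_yf(x_k,y_k)),\qquad x_{k+1}=\big(\mathrm{id}-h_2\nabla_xf(\cdot,y_{k+1})\big)^{J_k}(x_k).\tag{3}$$
We fix a level $\bar e>0$ with $\varphi(\bar e)<\delta$ and assume
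$$(x_0,y_0)\in\mathcal T,\qquad e(x_0,y_0)\le\bar e.\tag{I}$$
The point $y_0$ is arbitrary. Constants in our upper bounds depend only on $L,G,A,B,\beta,\gamma,\delta,\bar e$, $\operatorname{diam}S_2$ and the step sizes.

**Remark 1 (Initialization).** The statements in [4] ask only for distance at most $\delta/2$ from the critical set. The proof of [4, Lemma 3], however, starts from the sublevel condition $\varphi(e(x_0,y_0))\le\delta/2$, which is stronger than (I).

The distance condition alone is insufficient. Take
$$f=x_1^2+\big(x_2-20x_1(1-x_1)\big)^2-y^2/2$$
on the disc of radius $3$ times $[-1,1]$, with $\delta=2$, and start from $x=(1,0)$. The gap $e$ is the squared norm of a diffeomorphism, so **C1–C4** hold with $\beta=2$ and $\mathcal S^*(y)=\{0\}$. Along the polygonal descent path we have $e\le1$, which forces $x_2>4$ when $x_1=1/2$. The iterates therefore cannot approach the origin within $S_1$.

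For $k\ge1$, the gradients used by (3) provide the certificate
$$\Gamma_k=A\|\nabla_xf(x_{k-1},y_k)\|^\beta+B\,[\nabla_yf(x_k,y_k)]_{h_1}^\gamma .$$

### 2.4 Technical results for Lyapunov convergence

The players will exchange roles, so we use neutral names. A *leader* $u\in U$ minimizes $F(u,w)$ and a *follower* $w\in W$ maximizes it. We assume that $F(\cdot,w)$ is $L$-smooth and that $\nabla_uF(u,\cdot)$ is $L$-Lipschitz. Given $\Psi:U\to\mathbb R$, put
$$g=\Psi-F,\qquad E=\Psi+g.$$

A *cycle* first moves $w$ to $w^+$. It then sets $u^+=\exp_uv$, where $v=v_a(-\nabla_uF(u,w^+))$. Write $\sigma=[-\nabla_uF(u,w^+)]_a$. The cycle is *$(\theta,A_0,b)$-regular with residual $\rho$* if, for some $w^*\in W$,

- **R1.** $g(u,w)\le A_0\rho^\theta$ and $0\le g(u,w^+)\le g(u,w)-b\rho^2/2$;
- **R2.** $d(w,w^+)$ and $d(w^+,w^*)$ are at most $2\theta'A_0\rho^{\theta-1}$;
- **R3.** $g(u,w^*)=0$ and $g(u^+,w^*)\le A_0(L\|v\|)^\theta$.

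**Lemma 4.** (a) Assume **H1** and **H3**, and take $u=y$, $w=x$, $F=-f$, $\Psi=-f_*$. Let $(x,y)\in\mathcal T$, $\varphi(e(x,y))<\delta$ and $D(h_1G)<\delta$. Then any positive number of descent steps of size $h_2$, followed by one ascent step of size $h_1$, is a $(\beta,A,h_2)$-regular cycle with $\rho=\|\nabla_xf(x,y)\|$.

(b) Let $\Psi(u)=\max_WF(u,\cdot)$. Suppose that $F(u,\cdot)$ is $L$-smooth, $\nabla_wF(\cdot,w)$ is $L$-Lipschitz, and $g\le A_0[\nabla_wF]_{1/L}^2$ on $U\times W$. Then a cycle in which $w$ takes one ascent step of size $b\le1/L$ is $(2,A_0,b)$-regular with $\rho=[\nabla_wF(u,w)]_b$.

**Lemma 5.** In a regular cycle,
$$E(u^+,w^+)-E(u,w)\le-\frac b2\rho^2-\frac a2\sigma^2-\frac{\|v\|^2}{2a}+4\theta'A_0L\rho^{\theta-1}\|v\|+\frac{3L}2\|v\|^2+2A_0(L\|v\|)^\theta.\tag{4}$$
If $\theta=2$ and
$$a\le a_*(A_0,b):=\big(128A_0^2L^2/b+4A_0L^2+3L\big)^{-1},$$
then the right side is at most $-\frac b4\rho^2-\frac a2\sigma^2$.

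With $x$ as follower, the iteration reaches any prescribed accuracy.

**Lemma 6.** Assume **H1–H3** and (I). Fix $h_2\le1/L$ and $\eta>0$. There is $\bar h>0$ such that, for $h_1\le\bar h$ and any $J_k\ge1$, the following hold.

- All iterates of (3) lie in $\mathcal T$ and satisfy $\varphi(e)<\delta$, and Lemma 4(a) applies to every cycle.
- The first $K\ge1$ with $\Gamma_K\le\eta$ satisfies $K\le C_\eta/h_1$ and $V(x_K,y_K)\le\eta$.

If $\beta=2$, then $\bar h$ does not depend on $\eta$.

**Lemma 7.** Consider $n\le\infty$ consecutive $(2,A_0,b)$-regular cycles $(u_k,w_k)\to(u_{k+1},w_{k+1})$ with $a\le a_*(A_0,b)$. Let $m\in\mathbb R$ and $\kappa\in(1,2]$. Suppose that all $\Delta_k=E(u_k,w_k)-m$ are nonnegative, that $\Delta_0\le2$, and that
$$F(u_k,w_{k+1})-m\le A_1\sigma_k^\kappa\qquad(k<n).\tag{5}$$
Put $s_k=\max\{\rho_k,\sigma_k\}$. Then $\Delta_k$ is nonincreasing, $s_k^2\le C\Delta_k$, and the path from $(u_k,w_k)$ onward has length at most $C\Delta_k^{1-1/\kappa}$. Moreover, if $n=\infty$:

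- for $\kappa=2$, we have $\Delta_k\le(1-\lambda)^k\Delta_0$ with $\lambda=\min\{b/(8A_0),a/(2A_1)\}$;
- for $\kappa<2$, we have $\Delta_k\le Ck^{-\kappa/(2-\kappa)}$ and $\min_{k\le j<2k}s_j\le Ck^{-1/(2-\kappa)}$.

Here $C$ depends only on $a,b,A_0,A_1,\kappa$.

The last lemma supplies the level $m$ without assuming that a saddle point exists. Fix $r\in(0,\delta/4]$ with $D(r)\le\delta/4$.

**Lemma 8.** Let $(\bar x,\bar y)\in\mathcal T$ satisfy $V(\bar x,\bar y)\le\eta$, where $\varphi(\eta)\le\delta/4$. Put
$$\mathcal N=\{x:\|x-\bar x\|\le r\}\times\{y\in S_2:d(y,\bar y)\le r\}.$$
On $\mathcal N$ we have $\operatorname{dist}(x,\mathcal S^*(y))\le3\delta/4$. There is also a number $m$ with $f_*(y)\le m\le f^*(x)$ for all $(x,y)\in\mathcal N$.

The proofs of Lemmas 4–8 are in Appendix B.

### 2.5 Main theorems

**Theorem 1.** Assume **H1–H3** and (I) with $\beta=2$, and fix $h_2\le1/L$. There is $\bar h>0$ such that, for $h_1\le\bar h$ and any $J_k\ge1$, iteration (3) converges to a basin saddle point.

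- If $\gamma=2$, the distance to the limit is $O((1-\lambda)^{k/2})$ and $V(x_k,y_k)=O((1-\lambda)^k)$, where $\lambda=\min\{h_2/(8A),h_1/(2B)\}$.
- If $\gamma<2$, the distance is $O(k^{-(\gamma-1)/(2-\gamma)})$ and $\min_{j\le k}V(x_j,y_j)=O(k^{-\gamma/(2-\gamma)})$.

**Theorem 2.** Assume **H1–H3** and (I) with $\beta<2$ and $\gamma=2$. Fix step sizes
$$h_2\le1/L,\qquad h_1'\le1/L,\qquad h_2'\le\min\{a_*(B,h_1'),\,r/(2G)\}.$$
There are $\eta,\bar h>0$ such that the following holds for $h_1\le\bar h$. Run (3) with $J_k=1$ and steps $(h_1,h_2)$ until the first $K$ with $\Gamma_K\le\eta$. Continue from $(x_K,y_K)$ with $J_k=1$ and steps $(h_1',h_2')$.

Then $K=O(1/h_1)$, and the iterates converge along a path of finite length to a basin saddle point $(x^*,y^*)$. For $k\ge K$,
$$\|x_k-x^*\|+d(y_k,y^*)=O\big(k^{-\frac{\beta-1}{2-\beta}}\big),$$
$$0\le f^*(x_k)-f(x^*,y^*)=O\big(k^{-\frac\beta{2-\beta}}\big),\qquad\min_{j\le k}V(x_j,y_{j+1})=O\big(k^{-\frac\beta{2-\beta}}\big).$$

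**Remark 2 (Comparison of rates).** By Lemma 3, both theorems hold under **C1–C4** and (I). For $\beta=2$ and small $h_1$, our rate factor for distances is at most $1-\mu h_1/2$. The factor in [4] exceeds $1-\mu h_1/4$.

For $\beta<2$, [4, Theorem 3] gives the rate $k^{-\alpha/(1-\beta(\beta-1)^3/2)}$ after $N\asymp k^{1+2\alpha/(\beta-1)^2}$ gradient evaluations, with $\alpha$ a free parameter. In terms of $N$, its exponent is therefore below
$$\frac{(\beta-1)^2}{2-\beta(\beta-1)^3}.$$
With $t=\beta-1$, our distance exponent is larger than this by the factor $2/t+2+2t+t^2>6$. Since $V$ is Lipschitz, the distance rate also bounds the gap of the last iterate. Our exponent for the best gap is larger by a further factor $p$.

When both exponents are below $2$, we make $x$ a suitable follower by adding a proximal term. Put $f_z(x,y)=f(x,y)+L\|x-z\|^2$, and fix $c_0\in(0,1/4]$ with $A(49Lc_0)^{\beta/2}\le1/4$. An *epoch* with input $(\bar x,\bar y,\eta)$ sets $\zeta=c_0\eta^{2/\beta}$ and $z=\bar x$, and repeats two steps.

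1. Starting from $(z,\bar y)$, alternate a projected descent step of size $1/(3L)$ on $f_z$ and an ascent step of size $1/(900L)$. Stop at the first cycle whose descent and ascent residuals satisfy $\rho^2\le2L\zeta$ and $B\sigma^\gamma\le\zeta$. Let $(x,y)$ be the point between the two steps of that cycle.
2. If $L\|x-z\|^2\le4\zeta$, return $(x,y,\eta/2)$. Otherwise replace $z$ by $x$.

**Theorem 3.** Assume **H1–H3** and (I) with $\beta,\gamma<2$, and let $\eta$ be sufficiently small. Obtain $(x_K,y_K)$ from Lemma 6 with $J_k=1$, and run successive epochs from $(x_K,y_K,\eta)$. Then the iterates converge to a basin saddle point. A point with $V\le\varepsilon$ is returned within $O(\varepsilon^{1-4/(\beta\gamma)})$ gradient evaluations.

The proofs of Theorems 1–3 are in Appendix C.

### 2.6 Sharpness

**Theorem 4.** For every $\beta\in(1,2)$ there are $\varepsilon_0>0$ and a function on a product of balls in $\mathbb R^5\times\mathbb R^3$ that satisfies **C1–C4**, has a unique basin saddle point, and has the following property. Let $h_2\le1/L$ and $h_1\le\varepsilon_0^2h_2$, and let $J_k$ be constant or tend to infinity. Then, from some interior initial point in $\mathcal T$ with $\varphi(e(x_0,y_0))\le\delta/2$, iteration (3) does not converge to the basin saddle point. All steps along this trajectory are ordinary gradient steps.

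**Proposition 5.** Let $\beta\in(1,2)$. For every large $N$ there is a Euclidean instance of **C1–C4** and (I), with constants independent of $N$ and initial point $0$, such that the following holds. Any method whose queries and output lie in the span of the partial gradients already observed has $V\ge cN^{-\beta/(2-\beta)}$ after $N$ queries.

The proofs are in Appendix D. The distance exponent of Theorem 2 is also exact for that iteration: on $|x|^p/p-y^2/2$, gradient descent gives $|x_k|\asymp k^{-1/(p-2)}=k^{-(\beta-1)/(2-\beta)}$.

## 3 Special case: DRO over Gaussian measures

Let $\mathcal M$ be the manifold of nondegenerate Gaussian measures with the metric $W_2$, and let $\mathbb P^*$ be a reference measure. The penalized problem of [4], which restricts that of [14] to Gaussians, has objective
$$f(x,\mathbb P)=R(x,\mathbb P)-\epsilon^{-1}W_2^2(\mathbb P,\mathbb P^*),\qquad R(x,\mathbb P)=\mathbb E_{z\sim\mathbb P}\,\ell(x;z).$$
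Let $S_2$ be a closed convex ball about $\mathbb P^*$ on which $W_2^2(\cdot,\mathbb P^*)$ is smooth with Hessian at least $I$. Every sufficiently small ball qualifies, since the Hessian at the center is $2I$.

**Corollary 6.** Suppose that $R$ is $\mathcal C^2$ near $S_1\times S_2$, satisfies **H3**, and has $\operatorname{Hess}_{\mathbb P}R\preceq MI$ with $M<1/\epsilon$. Under (I), Theorem 1 (for $\beta=2$) or Theorem 2 (for $\beta<2$) applies with $\gamma=2$.

*Proof.* Compactness gives **H1**. The function $f(x,\cdot)$ is $(1/\epsilon-M)$-strongly concave, so Lemma 1(c) gives **H2**. The penalty does not depend on $x$, so **H3** passes from $R$ to $f$. ∎

In particular, the minimizers of the risk need not depend on the distribution in a Lipschitz way.

## 4 Conclusion & future work

Local Łojasiewicz inequalities on the fibers suffice for convergence to a basin saddle point. In the setting of [4], one exchange of time scales removes the drift and growth hypotheses and gives the optimal exponent for the duality gap. We have not optimized the constants, and the switching threshold depends on the problem parameters. We also prove no lower bound matching Theorem 3. A parameter-free switching rule and a stochastic version are natural next steps.

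## References

1. H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.
2. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
3. Z. Chen, Y. Zhou, T. Xu, Y. Liang. Proximal gradient descent-ascent: variable convergence under KŁ geometry. arXiv:2102.04653.
4. R. Dixit, P. Upadrashta, A. Cloninger. Riemannian ascent–descent for nonconvex nonconcave minimax landscapes: convergence to basin saddle points and applications to distributionally robust optimization. arXiv:2609.14141.
5. J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.
6. H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.
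7. J. Li, L. Zhu, A. M.-C. So. Nonsmooth nonconvex-nonconcave minimax optimization: primal-dual balancing and iteration complexity analysis. arXiv:2209.10825.
8. Z. Lu, X. Wang. A first-order method for nonconvex-nonconcave minimax problems under a local Kurdyka–Łojasiewicz condition. arXiv:2507.01932.
9. B. Ma, N. Xiao, J. Zhang. Line-search and adaptive step sizes for nonconvex-strongly-concave minimax optimization. arXiv:2601.10086.
10. S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.
11. J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.
12. M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.
13. M. Rankawat, M. Muehlebach, S. Lacoste-Julien, D. Scieur. From Lyapunov analysis to algorithm design in two-sided PL minimax optimization. arXiv:2612.29762.
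14. A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.
15. J. Yang, N. Kiyavash, N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. NeurIPS, 2020.
16. J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604.
17. T. Zheng, L. Zhu, A. M.-C. So, J. Blanchet, J. Li. Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization. arXiv:2212.12978.

## Appendix A. Proofs for Section 2.2

### A.1 Proof of Lemma 1

(a) The function $t\mapsto t\langle\xi,v\rangle-t^2\|v\|^2/(2h)$ attains its maximum over $[0,1]$ at $t=1$. Hence $\langle\xi,v\rangle\ge\|v\|^2/h$, which gives $[\xi]_h\ge\|v\|/h$. Next,
$$[\xi]_h^2=\max_{w\in K_u/h}\big(2\langle\xi,w\rangle-\|w\|^2\big)\le\|\xi\|^2,$$
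and the set $K_u/h$ grows as $h$ decreases. The ascent inequality follows from $L$-smoothness and $L\le1/h$.

(b) At a maximizer, $\langle\xi,w\rangle\le0$ for $w\in K_u/h$. Thus
$$2\langle\tilde\xi,w\rangle-\|w\|^2\le2\langle\tilde\xi-\xi,w\rangle-\|w\|^2\le\|\tilde\xi-\xi\|^2.$$

(c) Let $w\in K_u$ be the initial velocity of a minimizing geodesic from $u$ to the maximizer. Testing (1) with $(\mu/L)w$ gives
$$[\xi]_{1/L}^2\ge2\mu\big(\langle\xi,w\rangle-\tfrac\mu2\|w\|^2\big)\ge2\mu(\max F-F(u)).$$

(d) By (a), the $j$th step $v_j$ satisfies
$$e_j-e_{j+1}\ge\tfrac h2[\nabla F(u_j)]_h^2\ge\tfrac12\|v_j\|(e_j/A_0)^{1/\theta}.$$
If $e_j=0$, then $v_j=0$. Otherwise, concavity of $t^{1/\theta'}$ yields
$$\|v_j\|\le2\theta'A_0^{1/\theta}\big(e_j^{1/\theta'}-e_{j+1}^{1/\theta'}\big).$$
Sum over $j$ and insert the bound on $e_0$. In an infinite run the residuals are square summable, so $e_j\to0$. ∎

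### A.2 Proof of Lemma 2

(a) Suppose first that the Hausdorff distance is at most $\delta$. For $x\in\mathcal S^*(\tilde y)$ we have $\nabla_xf(x,\tilde y)=0$, so $\|\nabla_xf(x,y)\|\le L\,d(y,\tilde y)$. By (2), $\operatorname{dist}(x,\mathcal S^*(y))\le D(d(y,\tilde y))$. The same holds with $y$ and $\tilde y$ exchanged.

In general, let $y_t$ be a minimizing geodesic from $y$ to $\tilde y$ in $S_2$. The continuous function $\operatorname{dist}_H(\mathcal S^*(y),\mathcal S^*(y_t))$ starts at $0$, and by the first case it never equals $\delta$. So the first case applies at $t=1$.

For such a pair and $x\in\mathcal S^*(y)$, we get $f_*(\tilde y)\le f(x,\tilde y)\le f_*(y)+G\,d(y,\tilde y)$. Subdividing geodesics extends this bound to all pairs.

(b) Let $x_t=x-t\nabla_xf(x,y)$ for $0\le t\le h$. As long as $(x_t,y)\in\mathcal T$, smoothness gives $e(x_t,y)\le e(x,y)$. Then (2) gives $\operatorname{dist}(x_t,\mathcal S^*(y))\le\varphi(e(x,y))<\delta$. The segment therefore never reaches distance $\delta$. ∎

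### A.3 Proof of Lemma 3

Conditions **C1** and **C4** give **H1**, and Lemma 1(c) gives **H2**. Fix a component $\mathcal S^*(y_0)$. For each $y$, use **C3** to choose a component $\mathcal S^*(y)$ within $\delta/4$ of it. These sets satisfy (2), and any two are within $\delta/2$ of each other. The first paragraph of A.2 then shows that the family is Hölder continuous. ∎

## Appendix B. Proofs for Section 2.4

### B.1 Proof of Lemma 4

(a) Here $g=e$. By Lemma 2(b), the descent steps stay in the tube and their residuals equal the gradient norms. Then (2) and Lemma 1(a) give R1, and Lemma 1(d) bounds $\|x-x^+\|$.

Let $w^*$ be a point of $\mathcal S^*(y)$ nearest to $x^+$. We have $\|x^+-w^*\|\le\varphi(A\rho^\beta)=pA\rho^{\beta-1}$, which completes R2. Since $\|v\|\le h_1G$, Lemma 2(a) gives $(w^*,y^+)\in\mathcal T$. As $\|\nabla_xf(w^*,y^+)\|\le L\|v\|$, R3 follows from (2).

(b) Lemma 1(a) gives R1. Continue the ascent in $w$ indefinitely with $u$ fixed. By Lemma 1(d), this run converges to a maximizer $w^*$ that satisfies R2. Lemma 1(b) gives $[\nabla_wF(u^+,w^*)]_{1/L}\le L\|v\|$, and R3 follows. ∎

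### B.2 Proof of Lemma 5

Put $\xi=\nabla_uF(u,w^+)$. By R3 and smoothness,
$$\Psi(u^+)\le F(u^+,w^*)+A_0(L\|v\|)^\theta\le\Psi(u)+\langle\xi,v\rangle+L\,d(w^+,w^*)\|v\|+\tfrac L2\|v\|^2+A_0(L\|v\|)^\theta.$$
Smoothness also gives
$$F(u^+,w^+)\ge F(u,w^+)+\langle\xi,v\rangle-\tfrac L2\|v\|^2.$$
Since $E=2\Psi-F$, these bound $E(u^+,w^+)-E(u,w^+)$. By (1), $\langle\xi,v\rangle=-\frac a2\sigma^2-\|v\|^2/(2a)$. By R1, $E(u,w^+)\le E(u,w)-b\rho^2/2$. Inserting R2 proves (4).

For $\theta=2$, use $8A_0L\rho\|v\|\le\frac b4\rho^2+64A_0^2L^2\|v\|^2/b$. The total coefficient of $\|v\|^2$ is then nonpositive when $a\le a_*(A_0,b)$. ∎

### B.3 Proof of Lemma 6

**Iterate boundedness.** Take $h_1\le h_2$ so small that
$$\varphi(\bar e)+D(h_1G)<\delta,\qquad\varphi(\bar e+2G^2h_1)<\delta,\qquad2G^2h_1\le\tfrac{h_2}2(\bar e/A)^{2/\beta}.$$
Suppose that $(x_k,y_k)\in\mathcal T$ and $e(x_k,y_k)\le\bar e$. By Lemma 2(a), $(x_k,y_{k+1})\in\mathcal T$ and $e(x_k,y_{k+1})\le\bar e+2G^2h_1$. By Lemma 2(b), the descent steps stay in $\mathcal T$ and do not increase $e$.

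If $e(x_k,y_{k+1})>\bar e$, the first descent step lowers $e$ by at least $\frac{h_2}2(\bar e/A)^{2/\beta}$. In either case $e(x_{k+1},y_{k+1})\le\bar e$, which closes the induction.

**Progress.** Lemma 4(a) applies to each cycle
$$(x_{k-1},y_k)\to(x_k,y_k)\to(x_k,y_{k+1}).$$
By R1 and **H2**, $V(x_k,y_k)\le A\rho_k^\beta+B\sigma_k^\gamma=\Gamma_k$. The values $E_k=-f_*(y_k)+e(x_{k-1},y_k)$ lie in an interval of length $G\operatorname{diam}S_2+\varphi^{-1}(\delta)$.

Insert $\|v\|\le h_1G$ in (4), and use
$$\sup_{\rho\ge0}\big(Ch_1\rho^{\beta-1}-h_2\rho^2/4\big)=O\big(h_1^{2/(3-\beta)}\big).$$
This gives
$$E_{k+1}-E_k\le-\tfrac{h_1}4(\rho_k^2+\sigma_k^2)+O\big(h_1^{2/(3-\beta)}+h_1^\beta\big).$$
The error term is $o(h_1)$ because $\beta>1$.

Choose $\tau>0$ with $A\tau^\beta+B\tau^\gamma\le\eta$, and take $h_1$ so small that the error is at most $h_1\tau^2/8$. Whenever $\Gamma_k>\eta$, one residual exceeds $\tau$, so $E_k$ drops by at least $h_1\tau^2/8$. This bounds $K$. If $\beta=2$ and $h_1\le a_*(A,h_2)$, Lemma 5 gives the same decrease with no error term, for every $\eta$. ∎

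### B.4 Proof of Lemma 7

Lemma 5 gives
$$\Delta_k-\Delta_{k+1}\ge\tfrac b4\rho_k^2+\tfrac a2\sigma_k^2\ge cs_k^2.\tag{6}$$
In particular $s_k^2\le\Delta_k/c\le2/c$. By R1 and (5),
$$\Delta_k=g(u_k,w_k)+g(u_k,w_{k+1})+F(u_k,w_{k+1})-m\le2A_0\rho_k^2+A_1\sigma_k^\kappa\le Cs_k^\kappa.\tag{7}$$
As in A.1(d), (6) and (7) imply $s_k\le C(\Delta_k^{1-1/\kappa}-\Delta_{k+1}^{1-1/\kappa})$. A cycle moves the pair by at most $4A_0\rho_k+a\sigma_k$, so the length bound follows by summation.

For $\kappa=2$, compare the coefficients of $\rho_k^2$ and $\sigma_k^2$ in (6) and (7).

For $\kappa<2$, put $\alpha=2/\kappa-1$. Then $\Delta_{k+1}\le\Delta_k-c'\Delta_k^{1+\alpha}$. Convexity of $t^{-\alpha}$ gives $\Delta_{k+1}^{-\alpha}\ge\Delta_k^{-\alpha}+\alpha c'$ as long as these numbers are finite. Hence $\Delta_k\le(\alpha c'k)^{-1/\alpha}$. Summing (6) over $k\le j<2k$ gives $\min_js_j^2\le\Delta_k/(ck)$. ∎

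### B.5 Proof of Lemma 8

Since $e\le V$, on $\mathcal N$ we have
$$\operatorname{dist}(x,\mathcal S^*(y))\le r+\varphi(\eta)+D(r)\le3\delta/4.$$
Thus $f_*(y)\le f(x,y)\le f^*(x)$ on $\mathcal N$. Because $\mathcal N$ is a product, we may take for $m$ the maximum of $f_*$ over its second factor. ∎

## Appendix C. Proofs for Section 2.5

### C.1 Proof of Theorem 2

After the switch we take $u=x$, $w=y$, $F=f$, $\Psi=f^*$, $b=h_1'$ and $a=h_2'$. Let $C$ be the constant of Lemma 7 for $(A_0,A_1,\kappa)=(B,A,\beta)$. Choose $\eta\le1$ with
$$\varphi(\eta)\le\delta/4,\qquad8B\sqrt{\eta/b}\le r/2,\qquad C(2\eta)^{1-1/\beta}\le r/2.$$
Lemma 6 then provides $\bar h$ and $K$. Apply Lemma 8 at $(x_K,y_K)$ to obtain $\mathcal N$ and $m$, and put $\Delta_k=2f^*(x_k)-f(x_k,y_k)-m$. We have $\Delta_K\le2V(x_K,y_K)\le2\eta$.

**Iterate boundedness.** We show by induction that $(x_k,y_k)$ is within $r/2$ of $(x_K,y_K)$ and that $\Delta_k\le2\eta$. Assume this up to index $k$.

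By Lemma 4(b), the next cycle is $(2,B,b)$-regular. Since $f^*(x_k)\ge m$, R1 gives $b\rho_k^2/2\le\Delta_k\le2\eta$. By R2, the follower moves by at most $8B\sqrt{\eta/b}\le r/2$. The leader moves by at most $aG\le r/2$. So the cycle stays in $\mathcal N$, and its descent step is an ordinary gradient step.

Consequently $\Delta_{k+1}\ge0$ and
$$f(x_k,y_{k+1})-m\le e(x_k,y_{k+1})\le A\sigma_k^\beta.$$
Lemma 7 therefore applies to cycles $K,\dots,k$. It gives $\Delta_{k+1}\le2\eta$ and total length at most $r/2$, which closes the induction.

**Convergence.** Lemma 7 now applies to the whole sequence. The iterates converge to some $(x^*,y^*)\in\mathcal N$, with $\Delta_k=O(k^{-\beta/(2-\beta)})$ and distance to the limit at most $C\Delta_k^{1-1/\beta}$. Also
$$V(x_j,y_{j+1})\le B\rho_j^2+A\sigma_j^\beta=O(s_j^\beta).$$
This gives the bound on the best gap. Since $s_j\to0$ and $V$ is continuous, $V(x^*,y^*)=0$. Hence $m=f(x^*,y^*)$, and $0\le f^*(x_k)-m\le\Delta_k$. ∎

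### C.2 Proof of Theorem 1

Let $h_1$ satisfy Lemma 6, together with $h_1\le a_*(A,h_2)$ and $h_1G\le r/2$. All cycles are $(2,A,h_2)$-regular, with $u=y$, $w=x$, $F=-f$ and $\Psi=-f_*$. Let $C$ be the constant of Lemma 7 for $(A_0,A_1,\kappa)=(A,B,\gamma)$.

Because $\beta=2$, we may choose $\eta\le1$ after $h_1$. We require
$$\varphi(\eta)\le\delta/4,\qquad8A\sqrt{\eta/h_2}\le r/2,\qquad4\sqrt{A\eta}+C(2\eta)^{1-1/\gamma}\le r/2.$$
Take $K$ from Lemma 6, and take $\mathcal N$ and $m$ from Lemma 8 at $(x_K,y_K)$. We use the level $-m$ in Lemma 7, so that
$$\Delta_k=m-f_*(y_k)+e(x_{k-1},y_k).$$
Since $A\rho_K^2\le\eta$, we have $\Delta_K\le2\eta$. By R2, the starting point $(x_{K-1},y_K)$ is within $4\sqrt{A\eta}$ of the center of $\mathcal N$. On $\mathcal N$, condition (5) holds because
$$m-f(x,y)\le f^*(x)-f(x,y)\le B\sigma^\gamma.$$

The induction of C.1 now applies with these constants. In each cycle both players move by at most $r/2$, so the cycle stays in $\mathcal N$. Lemma 7 then places its endpoint within $r/2$ of the center, with $\Delta\le2\eta$.

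Finally, Lemma 7 with $n=\infty$ and the bound $V(x_k,y_k)\le\Gamma_k=O(s_k^\gamma)$ give the stated rates. They also show that $V$ vanishes at the limit. ∎

### C.3 Proof of Theorem 3

Consider an epoch whose input lies in $\mathcal T$ and has $V(\bar x,\bar y)\le\eta$, with $\eta\le1$ small. Let $\mathcal N$ be as in Lemma 8. We show by induction that every anchor $z$ satisfies
$$\|z-\bar x\|\le r/2,\qquad f^*(z)\le f^*(\bar x).\tag{8}$$

**The inner run.** The function $f_z(\cdot,y)$ is $L$-strongly convex and $3L$-smooth. Put $\psi(y)=\min_{S_1}f_z(\cdot,y)$ and $M=\max_{S_2}\psi$. Apply Lemmas 1(c) and 4(b) with $3L$ in place of $L$, and with
$$u=y,\quad w=x,\quad F=-f_z,\quad\Psi=-\psi,\quad A_0=\frac1{2L},\quad b=\frac1{3L}.$$
The cycles are regular, and $a_*=1/(891L)$. For every $(x,y)$,
$$M-f_z(x,y)\le\max_{S_2}f_z(x,\cdot)-f_z(x,y)=f^*(x)-f(x,y).$$
Hence (5) holds at level $-M$ with $(A_1,\kappa)=(B,\gamma)$, and all $\Delta_k$ are nonnegative.

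On the ball $\|x-z\|\le r/2$ we have $f_z(x,\bar y)\ge f_*(\bar y)+L\|x-z\|^2$. By (8), $f_z(z,\bar y)\le f_*(\bar y)+\eta$. If $\eta<Lr^2/4$, convexity places the minimizer of $f_z(\cdot,\bar y)$ in this ball, so $\psi(\bar y)\ge f_*(\bar y)$. Since $M\le f^*(z)$,
$$\Delta_0=M+f(z,\bar y)-2\psi(\bar y)\le2\eta.$$

By Lemma 7, the run has length $O(\eta^{1-1/\gamma})$, which is at most $r/2$ for small $\eta$. It therefore stays in $\mathcal N$, and the projection in $x$ is inactive. The stopping test holds once $s_j\le c\zeta^{1/\gamma}$. By Lemma 7, this happens within $O(\zeta^{1-2/\gamma})$ cycles.

**The anchors.** At the stopping point, $f_z(x,y)-\psi(y)\le\zeta$ and $f^*(x)-f(x,y)\le\zeta$. Therefore
$$f^*(x)+L\|x-z\|^2\le\psi(y)+2\zeta\le f^*(z)+2\zeta.$$
If the anchor moves, then $L\|x-z\|^2>4\zeta$, and so
$$f^*(z)-f^*(x)\ge\tfrac L2\|x-z\|^2\ge\max\big\{2\zeta,\ \sqrt{L\zeta}\,\|x-z\|\big\}.$$
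On $\mathcal N$ we have $f^*\ge f_*(\bar y)\ge f^*(\bar x)-\eta$. Hence there are at most $\eta/(2\zeta)$ moves. Their total length is at most $\eta/\sqrt{L\zeta}=O(\eta^{1-1/\beta})$, which is at most $r/2$ for small $\eta$. This proves (8) for the new anchor.

**The output.** The last descent step gives $\|\nabla_xf_z(x,y)\|\le2\rho$. When the epoch returns,
$$\|\nabla_xf(x,y)\|\le2\rho+2L\|x-z\|\le7\sqrt{L\zeta}.$$
Thus $V(x,y)\le\zeta+A(49L\zeta)^{\beta/2}\le\eta/2$, and the next epoch has a valid input.

The epoch costs $O(\eta\zeta^{-2/\gamma})=O(\eta^{1-4/(\beta\gamma)})$ gradients. All its iterates lie within $O(\eta^{1-1/\beta}+\eta^{1-1/\gamma})$ of its input. Since $\eta$ is halved each time, summing the first bound gives the complexity. Summing the second gives convergence to a point of $\mathcal T$ where $V=0$. ∎

## Appendix D. Proofs for Section 2.6

### D.1 Proof of Theorem 4

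Here $p>2$. Identify $\mathbb R^2$ with $\mathbb C$. For $X=(X_1,X_2)\in\mathbb C^2\setminus\{0\}$ put
$$Q(X)=\|X\|^2+\operatorname{Re}\big(e^{4i\log\|X\|}X_2\overline{X_1}\big),\qquad F(X)=Q(X)^{p/2}/p,$$
and set $F(0)=0$. The function $F$ is invariant under $X\mapsto e^{i\alpha}X$. For the spiral dilation $\Lambda_sX=s(X_1,e^{-4i\log s}X_2)$ we have
$$F(\Lambda_sX)=s^pF(X),\qquad\nabla F(\Lambda_sX)=s^{p-2}\Lambda_s\nabla F(X).\tag{9}$$
The $j$th derivatives of $F$ are thus $O(\|X\|^{p-j})$, so $F$ is $\mathcal C^2$.

For $x\in\mathbb C^2\times\mathbb R$ and $y\in\mathbb C\times\mathbb R$, with subscripts denoting coordinates, define
$$f(x,y)=F(x_1,x_2)+\operatorname{Re}(x_1\overline{y_1})+|x_3|^p/p+c\,x_3y_2-\|y\|^2/2.$$
We take $c=4/\varepsilon_0$, where $\varepsilon_0<1$ is fixed in Step 3 and depends only on $p$.

**Step 1: the conditions.** The map
$$x\mapsto u=\big(x_1,\ e^{4i\log\|(x_1,x_2)\|}x_2,\ x_3\big)$$
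preserves norms. It is $5$-Lipschitz, and so is its inverse.

In the variable $u$, the function $f(\cdot,y)$ is an affine function plus multiples of $p$th powers of Euclidean norms on $\mathbb C^2$ and on $\mathbb R$. It is therefore uniformly convex of degree $p$, with a modulus independent of $y$. It has a single critical point $u^*$, and
$$c_1\|u-u^*\|^p\le e\le C_1\|\nabla_uf\|^\beta.$$
Also $\|\nabla_uf\|\le5\|\nabla_xf\|$, by the chain rule where $(x_1,x_2)\ne0$ and by continuity elsewhere. Hence (2) holds on the whole space for large $A$. The minimizer has norm $O(\|y\|^{1/(p-1)})$.

Let $S_1$ and $S_2$ be the balls about $0$ of radii $2\delta$ and $3c\delta$. The maximizer $(x_1,cx_3)$ of $f(x,\cdot)$ is interior, so **C2** holds with $\mu=1$. Since $1/(p-1)<1$, for large $\delta$ all minimizers have norm less than $\delta/8$. This gives **C3**, and compactness gives **C4**.

We also take $\delta\ge8$ so large that $\varphi(e)\le\delta/2$ on the unit ball. The origin is a saddle point, and it is the only one because both best responses are unique. The blocks $(x_1,x_2,y_1)$ and $(x_3,y_2)$ evolve independently, and each stays at zero if it starts there.

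**Step 2: a rotating solution of a limit equation.** On $\mathbb C^3$ consider the vector field
$$\mathcal W(X,Y)=\big(-\nabla_1F(X)-Y,\ -\nabla_2F(X),\ X_1\big).$$
We solve $\mathcal W(Z)=i\omega Z$ for $Z=(X,Y)$ with $X_1>0$ and $\omega>0$. These are six real equations in six real unknowns. Put
$$t=|X_2|/|X_1|,\qquad\vartheta=\arg X_2-\arg X_1+4\log\|X\|,\qquad R=\tfrac12Q^{p/2-1}.$$
Since $p>2$, the triple $(t,\vartheta,R)$ gives local coordinates on $\{X_1>0,\ X_2\neq0\}$. Differentiation in polar coordinates yields
$$\nabla_1F=R(P_++it\sin\vartheta)X_1,\qquad\nabla_2F=R(P_--it^{-1}\sin\vartheta)X_2,$$
where
$$P_\pm=2+t^{\pm1}\cos\vartheta-\frac{4t\sin\vartheta}{1+t^2}.$$

After eliminating $Y=X_1/(i\omega)$, the equations become
$$P_+=P_-=0,\qquad Rt\sin\vartheta+\omega-\omega^{-1}=0,\qquad Rt^{-1}\sin\vartheta-\omega=0.$$
They are solved by
$$t=1,\qquad(\cos\vartheta,\sin\vartheta)=(-\tfrac45,\tfrac35),\qquad\omega=\tfrac1{\sqrt2},\qquad R=\tfrac{5}{3\sqrt2}.$$
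The Jacobian in $(t,\vartheta;R,\omega)$ is block triangular, with diagonal blocks
$$\begin{pmatrix}-4/5&1\\4/5&1\end{pmatrix},\qquad\begin{pmatrix}3/5&3\\3/5&-1\end{pmatrix}.$$
Both are invertible, so this zero is nondegenerate.

**Step 3: constant $J$ with $h_1h_2J\le\varepsilon_0^2$.** Put
$$\tau=\sqrt{h_1h_2J},\qquad\nu=\sqrt{h_1/(h_2J)},\qquad s=\nu^{1/(p-2)}.$$
Then $\tau,\nu\le\varepsilon_0$. Substitute $(x_1,x_2)=\Lambda_sX$ and $y_1=s^{p-1}Y$. By (9), one iteration becomes the map $\mathcal G$ that sets
$$Y^+=Y+\tau(X_1-\nu Y)$$
and then performs $J$ steps
$$X\leftarrow X-\frac\tau J\big(\nabla F(X)+(Y^+,0)\big).$$

Since $\nabla F$ is locally Lipschitz,
$$\frac{\mathcal G(Z)-e^{i\omega\tau}Z}\tau=\mathcal W(Z)-i\omega Z+O(\tau+\nu)$$
on compact sets, uniformly in $J$. A nondegenerate zero has Brouwer degree $\pm1$, so it persists under uniformly small continuous perturbations. For $\varepsilon_0$ small, there is therefore a solution of $\mathcal G(Z)=e^{i\omega\tau}Z$ near the zero of Step 2.

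The map $\mathcal G$ commutes with multiplication by $e^{i\alpha}$, so the orbit of $Z$ is $e^{ik\omega\tau}Z$. In the original variables this orbit has constant nonzero norm. For $\varepsilon_0$ small it lies in the unit ball, together with its inner iterates.

**Step 4: the remaining cases.** Now there is an integer $J_0$ with $c^2h_1h_2J_0\ge16$ and $J_k\ge J_0$ for all large $k$. We use the second block and write $(x,y)$ for $(x_3,y_2)$.

The ascent step is the convex combination $y^+=(1-h_1)y+h_1cx$. Each descent step is strictly increasing on $[-\delta,\delta]$, so the inner iterates move monotonically toward the minimizer. Trajectories from the unit disc thus stay in the domain. The map from the initial point to the $k$th iterate is continuous and injective.

Consider two trajectories that remain in $[-\varrho,\varrho]^2$ from some time on. By the mean value theorem, their differences eventually satisfy
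$$\Delta y^+=(1-h_1)\Delta y+h_1c\,\Delta x,\qquad\Delta x^+=\alpha\,\Delta x-cb\,\Delta y^+,$$
where $\alpha\in[0,1]$ and $b\ge h_2J_0\big(1-h_2(p-1)\varrho^{p-2}\big)^{J_0}$. Fix $\varrho$ so small that $b\ge h_2J_0/2$. Then $c^2h_1b\ge8$.

If $|\Delta y|\le\frac12h_1c|\Delta x|$, then $|\Delta y^+|\ge\frac12h_1c|\Delta x|$, and so
$$|\Delta x^+|\ge\frac{6|\Delta y^+|}{h_1c}\ge3|\Delta x|.$$
The condition on $\Delta y$ is thus preserved while $|\Delta x|$ at least triples. As both trajectories are bounded, they cannot have equal $y$ and different $x$ at such a time.

Suppose that every trajectory from the open unit disc converged to $0$. The disc would be the union, over large $K$, of the relatively closed sets of initial points whose iterates lie in $[-\varrho,\varrho]^2$ from time $K$ on. By Baire's theorem, one of these sets has interior. By invariance of domain, so does its image at time $K$. That image contains two points with equal $y$ and different $x$, a contradiction. ∎

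### D.2 Proof of Proposition 5

We use three functions of one variable:

- a smooth nondecreasing $q$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$;
- $\chi(t)=e^{-(t-1)^2}$;
- a convex $\mathcal C^2$ function $w$ that vanishes on $[0,2]$ and has $w''=1$ outside $[-1,3]$.

With $n=2N+1$ and the convention $t_0=1$, define on $\mathbb R^n$
$$H(t)=\sum_{i=1}^n\big(1-q(t_{i-1})\chi(t_i)+w(t_i)\big).$$
Then $H\ge0$, with equality only at $\mathbf 1$. Its Hessian is tridiagonal with bounded entries, so $\nabla H$ has a Lipschitz constant $L$ independent of $n$. We have
$$\partial_iH=-q(t_{i-1})\chi'(t_i)-q'(t_i)\chi(t_{i+1})+w'(t_i),$$
where the middle term is absent for $i=n$. All three terms are nonpositive for $t_i\le1$ and nonnegative for $t_i\ge1$. Hence $|\partial_iH|\ge|w'(t_i)|$ always, and $|\partial_iH|\ge c|t_i-1|$ whenever $t_{i-1}\ge1/2$.

If all $t_i\ge1/2$, then $H\le C\|t-\mathbf 1\|^2\le C'\|\nabla H\|^2$. Otherwise the first index with $t_i<1/2$ gives $\|\nabla H\|\ge c/2$. In that case the bound $w\le C(1+w'^2)$ gives $H\le C'(n+\|\nabla H\|^2)$.

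Let $\lambda=n^{-1/(2-\beta)}$, so that $n\lambda^2=\lambda^\beta$, and put $F(x)=\lambda^2H(x/\lambda)$. In both cases,
$$F\le C\big(\|\nabla F\|^2+\|\nabla F\|^\beta\big).$$
On $\{F\le2L\}$ we have $\|\nabla F\|^2\le2LF\le4L^2$. So $F\le A\|\nabla F\|^\beta$ there, with $A$ independent of $n$.

Along the gradient flow in this sublevel set, $-\frac d{dt}\varphi(F)\ge\|\nabla F\|$. The flow therefore converges to $\lambda\mathbf 1$ along a path of length at most $\varphi(F)$. This is the distance bound in (2).

Take $f(x,y)=F(x)-y^2/2$, $\delta=1$ and $S_2=[-1,1]$. Let $S_1$ be the ball of radius $2$ about $\lambda\mathbf 1$, which lies in $\{F\le2L\}$. Then **C1–C4** hold with uniform constants. Since $F(0)\le\lambda^\beta\to0$, condition (I) holds for large $N$.

Finally, $\partial_iF(x)=0$ whenever $i\ge2$ and $x_{i-1}=x_i=0$. After $N$ queries, the $x$-component of the output is therefore supported on the first $N$ coordinates. At such a point the last $N$ summands of $H$ equal $1$, and
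$$V\ge F(x)\ge N\lambda^2\ge cN^{-\beta/(2-\beta)}.\qquad∎$$
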